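\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newcommand{\R}{{\rm R}}

\title{Sharp regularity of optimal feedback for Bellman-regular problems with semi-quadratic cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The paper determines the regularity of the optimal stabilizing feedback for control-affine systems whose cost is quadratic in the control. We assume that each state has exactly one optimal control, that the linearized problem is stabilizable with positive definite cost, and that the Bellman function is finite and proper. For $C^r$ data, $2\le r<\infty$, the feedback is locally H\"older with exponent $r/(2r+1)$ and belongs to ${\rm W}^{1,q}_{loc}$ for $1\le q<2$, even across caustics. Planar examples show that both thresholds are sharp. With $C^\infty$ data the feedback can fail to be $\frac12$-H\"older, and the gradient of the Bellman function can violate any prescribed modulus of continuity.
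\end{abstract}

\section{Introduction}

The regularity of a feedback decides how strongly it reacts to measurement errors and how well it can be approximated. We study it for the feedback that stabilizes $\dot x=f(x)+g(x)u$ and minimizes
$$
\int_0^\infty \varepsilon(x)+\langle u,Q(x)u\rangle\,dt .
$$
Nikitin \cite{Nikitin} builds this feedback from a Lagrangian manifold and singles out the {\it Bellman-regular} problems, in which exactly one minimizing point of the manifold lies over each state. Such a manifold may still have caustics. The final theorem of \cite{Nikitin} asserts that the Bellman function $B$ is of class $C^1$ there, so that the optimal feedback $u_B=-\frac12Q^{-1}g^\top\nabla B$ is continuous. We ask how far this conclusion can be improved.

When the Hessian of the Hamiltonian in the momentum is definite, $C^1$ solutions of the Hamilton-Jacobi equation have locally Lipschitz gradient; see Fathi \cite{Fathi}. In our setting this requires $g$ to have rank $n$. For degenerate Hamiltonians, Cannarsa, Frankowska and Scarinci \cite{CFS} obtain $C^2$ regularity near optimal trajectories that start at points with a proximal subgradient. Barilari and Boarotto \cite{BB} obtain smoothness on an open dense set. Cannarsa and Mendico \cite{CM} prove differentiability in the controlled directions on the Aubry set, and Griffin-Pickering and M\'esz\'aros \cite{GM} prove H\"older continuity of the solution itself under the Kalman rank condition. These results give no modulus of continuity for the feedback on a caustic, and we know of no earlier result that does.

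Under the assumptions (A1), (A2) of the next section, the answer for Bellman-regular problems is as follows. The gradient $\nabla B$ can have an arbitrarily bad modulus of continuity, even for a controllable $C^\infty$ system in the plane. The feedback is always much better. For $C^r$ data, $2\le r<\infty$, in any dimension, it satisfies locally
$$
\|u_B(x)-u_B(y)\|=o\big(\|x-y\|^{\frac r{2r+1}}\big),
\qquad u_B\in{\rm W}^{1,q}\quad(1\le q<2).
$$
The first estimate holds for every $C^1$ solution of the Hamilton-Jacobi equation, so it is a counterpart of Fathi's theorem with no condition on the rank of $g$. The factor $o(1)$ in it can decay arbitrarily slowly. The H\"older exponent $\frac12$ and the Sobolev exponent $2$ can both fail for $C^\infty$ data. We also find the exact threshold of fractional smoothness in $L^q$ for each $q\ge2$. Finally, our examples bound from below the error of any smoothing of $B$ in terms of its second derivatives. Smoothings of $B$ are used for feedback design in \cite{Nikitin}, \cite{KV}.

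\section{Preliminaries}

Consider the problem
\begin{equation}\label{problem}
\dot x=f(x)+g(x)u,\qquad \int_0^\infty L(x,u)\,dt\;\to\;\inf,
\end{equation}
where $x\in\R^n$, $u\in\R^m$ and $L(x,u)=\varepsilon(x)+\langle u,Q(x)u\rangle$. The matrix $Q(x)$ is symmetric and positive definite. The data $f,g,\varepsilon,Q$ are of class $C^r$, where $r\ge2$ is an integer or $r=\infty$. We put
$$
\alpha_r=\frac r{2r+1},\qquad \alpha_\infty=\frac12 .
$$
The Bellman function $B(x)$ is the infimum of the cost over locally square integrable controls whose trajectory starts at $x$ and tends to the origin. The letter $C$ denotes positive constants that may change from line to line. A modulus is a continuous increasing function on $[0,\infty)$ that vanishes only at zero.

Let $G=gQ^{-1}g^\top$ and
$$
H(x,p)=\varepsilon+\langle p,f\rangle-\tfrac14\langle p,Gp\rangle,\qquad
U(x,p)=-\tfrac12Q^{-1}g^\top p .
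$$
Completing the square gives
$$
{\cal H}(x,p,u):=L(x,u)+\langle p,f+gu\rangle=H(x,p)+\langle u-U,Q(u-U)\rangle .
$$
Solutions of $\dot x=H_p$, $\dot p=-H_x$ are called bicharacteristics. If $W\in C^1$ solves
\begin{equation}\label{HJ}
H(x,\nabla W(x))=0,
\end{equation}
we write $u_W(x)=U(x,\nabla W(x))$. Along any trajectory in the domain of $W$,
\begin{equation}\label{verify}
\frac d{dt}W(x)\ge-L(x,u),\quad\mbox{with equality exactly when } u=u_W(x).
\end{equation}

Statements about $B$ use two assumptions.
\begin{itemize}
\item[(A1)] $f(0)=0$, and the pair $(Df(0),g(0))$ is stabilizable. Moreover, $\varepsilon(0)=0$, $\varepsilon(x)>0$ for $x\ne0$, and $D^2\varepsilon(0)$ is positive definite.
\item[(A2)] $B$ is finite, and $B(x)\to\infty$ as $\|x\|\to\infty$.
\end{itemize}
We use the following classical fact \cite{Lukes}, \cite{Schaft}. Under (A1), equation (\ref{HJ}) has a $C^2$ solution $V$ near the origin with $V(0)=0$, $\nabla V(0)=0$ and $D^2V(0)$ positive definite.

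Fix a small $\delta>0$ and let $D$ be the component of $\{V<\delta\}$ containing the origin. The feedback $u_V$ steers each $x\in D$ to the origin at cost $V(x)$. By (\ref{verify}), any other control whose trajectory stays in $D$ and tends to the origin costs more. A trajectory that visits the complement of $D$ and tends to the origin costs at least $\delta$ after its last visit. Hence $B=V$ on $D$, and $u_V$ gives the only optimal control there.

\section{Lagrange-Pontryagin's manifold and its caustic}

Let $\Lambda$ be the set of points $(x,p)$ whose forward bicharacteristic reaches the graph of $\nabla V$ over $D$. Let $P:\Lambda\to\R^n$ be the projection $P(x,p)=x$. Let $S(x,p)$ be the cost of the control $U$ along the forward bicharacteristic. This is the construction of \cite{Nikitin}, with time running forward and with $V$ as the local Lyapunov function.

\begin{definition}
The problem (\ref{problem}) is Bellman-regular if, for every $x$, the infimum of $S$ over $P^{-1}(x)$ is attained at exactly one point.
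\end{definition}

The arguments of this section are of a standard kind; compare \cite{Fathi}, \cite{CS} and, for conjugate points and abnormal arcs, \cite{ABB}. We include a direct proof that $B\in C^1$ because the stationary phase formula used for this purpose in \cite{Nikitin} has an amplitude that is infinite on the caustic.

\begin{theorem}\label{invariance}
Let $W\in C^1(\Omega)$ solve (\ref{HJ}) in an open set $\Omega$, and let $K\subset\Omega$ be compact. There is $T>0$ such that the bicharacteristics through $(x,\nabla W(x))$, $x\in K$, stay in a fixed compact part of the graph of $\nabla W$ for $|t|\le T$.
\end{theorem}
{\bf Proof.} By Peano's theorem, $\dot x=f+gu_W$ has a solution $\gamma$ on $[-T,T]$ with $\gamma(0)=x$. The number $T$, and a compact subset of $\Omega$ containing $\gamma$, can be chosen independently of $x\in K$. Put $\bar u(t)=u_W(\gamma(t))$. For $y$ near $\gamma(t)$, let $z$ be the trajectory with control $\bar u$ and $z(t)=y$, and set
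$$
J_t(y)=\int_t^TL(z,\bar u)\,ds+W(z(T)).
$$
By (\ref{verify}), $J_t\ge W$, with equality at $\gamma(t)$. Thus $\nabla W(\gamma(t))=\nabla J_t(\gamma(t))$. The right side is the solution $p(t)$ of the adjoint equation $\dot p=-{\cal H}_x(\gamma,p,\bar u)$ with $p(T)=\nabla W(\gamma(T))$. Therefore $\bar u=U(\gamma,p)$, and $(\gamma,p)$ is a bicharacteristic. {\bf Q.E.D.}

\begin{theorem}\label{regular}
Assume (A1), (A2). The problem is Bellman-regular if and only if $B\in C^1(\R^n)$. In that case $B$ solves (\ref{HJ}), and $\Lambda$ is the graph of $\nabla B$ and an embedded $C^1$ submanifold of $\R^{2n}$. On each compact part of $\Lambda$, its tangent vectors $(\xi,\pi)$ satisfy
\begin{equation}\label{cone}
\langle\xi,\pi\rangle\le C\|\xi\|^2 .
\end{equation}
\end{theorem}
{\bf Proof.} Let $B(x)\le c$. An admissible trajectory of cost at most $c+1$ stays in the bounded set $\{B\le c+1\}$, so its control is bounded in $L^2$. Since $\varepsilon$ is positive away from the origin, the trajectory reaches $D'=\{y\in D;\;V(y)\le\delta/2\}$ before a time $T=T(c)$. Switching to $u_V$ at that moment does not increase the cost. Thus $B(x)$ is the infimum of $\int_0^TL\,dt+V(x(T))$ subject to $x(T)\in D'$. It is attained, by weak compactness in $L^2$ and convexity in $u$.

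Let $\bar u$ be any optimal control. Its trajectory is in $D'$ at time $T$. Put
$$
J(y)=\int_0^TL(z,\bar u)\,dt+V(z(T)),
$$
where $z$ starts at $y$ and has control $\bar u$. By Gronwall's inequality, $J$ is defined on a ball about $x$, with radius and $C^2$ bound depending only on $c$. Also $B\le J$, with equality at $x$.

The maximum principle with free end shows that $\bar u$ is generated by a bicharacteristic with $p(T)=\nabla V(x(T))$ and $p(0)=\nabla J(x)$. Hence $B(x)$ is the minimum of $S$ over $P^{-1}(x)$. Two points of $P^{-1}(x)$ that generate the same control coincide, because their bicharacteristics agree for large $t$. Consequently every minimizing point $(x,p)$ has $\|p\|\le C$ and satisfies
\begin{equation}\label{semiconcave}
B(y)\le B(x)+\langle p,y-x\rangle+C\|y-x\|^2\quad\mbox{for }\|y-x\|\le1/C,
\end{equation}
where $C=C(c)$. It follows that $B$ is locally bounded, and then that it is locally Lipschitz.

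A limit of minimizing points is minimizing. Indeed, their bicharacteristics are uniformly bounded on $[0,T]$ and end on the graph of $\nabla V$ over the compact set $D'$, so both the bicharacteristics and their costs converge. In a Bellman-regular problem the minimizing $p$ therefore depends continuously on $x$. Using (\ref{semiconcave}) at both $x$ and $y$, we get $B\in C^1$ and $\nabla B(x)=p$. Conversely, if $B\in C^1$, then (\ref{semiconcave}) forces $p=\nabla B(x)$.

Now let $B\in C^1$. Since $H=0$ on $\Lambda$, the function $B$ solves (\ref{HJ}). The graph of $\nabla B$ is closed, so it is invariant by Theorem \ref{invariance}. It lies in $\Lambda$ and contains the graph of $\nabla V$ over $D$, so it equals $\Lambda$. The Hamiltonian flow is $C^1$ and carries a neighborhood in $\Lambda$ of any point onto an open piece of the graph of $\nabla V$. Thus $\Lambda$ is an embedded $C^1$ submanifold. Finally, (\ref{semiconcave}) gives $\langle\nabla B(x)-\nabla B(y),x-y\rangle\le2C\|x-y\|^2$ for nearby points, which implies (\ref{cone}). {\bf Q.E.D.}

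\vspace{0.1cm}

For a Bellman-regular problem let $Cr\subset\Lambda$ be the set of critical points of $P$. These are the points with a nonzero vertical tangent vector $(0,\pi)$. The caustic $\partial C=P(Cr)$ is closed and has measure zero by Sard's theorem. Outside it $B$ is $C^2$.

\begin{theorem}\label{vertical}
Assume (A1), (A2) and Bellman-regularity. If $(0,\pi_0)$ is tangent to $\Lambda$ at $(x,p)$, then $g^\top(x)\pi_0=0$, and the vector remains vertical under the backward flow. In particular, the times at which a bicharacteristic lies in $\Lambda\setminus Cr$ form an interval.
\end{theorem}
{\bf Proof.} With $A=\partial_xH_p$, the vector is transported by
\begin{equation}\label{Jacobi}
\dot\xi=A\xi-\tfrac12G\pi,\qquad\dot\pi=-H_{xx}\xi-A^\top\pi .
\end{equation}
Hence $\frac d{dt}\langle\xi,\pi\rangle=-\frac12\langle\pi,G\pi\rangle-\langle\xi,H_{xx}\xi\rangle$. For small $s>0$ put
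$$
E=\int_{-s}^0\langle\pi,G\pi\rangle\,dt,\qquad X=\max_{[-s,0]}\|\xi\|^2 .
$$
Integration, together with $\xi(0)=0$ and (\ref{cone}) at time $-s$, gives $E\le CX$. The first equation in (\ref{Jacobi}) gives $X\le CsE$. So $E=X=0$ for small $s$. Thus $\xi=0$ and $g^\top\pi=0$ on $[-s,0]$. The argument can be repeated at the left end of any such interval. {\bf Q.E.D.}

\section{Continuity of optimal feedback}

The next theorem needs neither (A1) nor (A2). As in \cite{Fathi}, we perturb an optimal trajectory both forward and backward in time. As in \cite{CM}, we displace the state along the range of $g$. In general such a displacement cannot be undone exactly. We undo it to high order by means of a kernel with vanishing moments, a familiar device of approximation theory.

\begin{theorem}\label{holder}
Let the data be $C^r$, $2\le r<\infty$, and let $W\in C^1(\Omega)$ solve (\ref{HJ}) in an open set $\Omega$. Then, uniformly on compact subsets of $\Omega$,
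$$
\|u_W(x)-u_W(y)\|=o\big(\|x-y\|^{\alpha_r}\big)\quad\mbox{as }\|x-y\|\to0 .
$$
For $C^\infty$ data, $u_W$ is locally H\"older with every exponent less than $\frac12$.
\end{theorem}
{\bf Proof.} It suffices to treat finite $r$ and a closed ball $K\subset\Omega$. All constants below are uniform in $x\in K$. Let $(\gamma,p)$ be the bicharacteristic through $(x,\nabla W(x))$ from Theorem \ref{invariance}, and let $\bar u=U(\gamma,p)$. The Hamiltonian vector field is $C^{r-1}$, so $\gamma,p,\bar u$ are bounded in $C^r[-T,T]$.

Let $A_0(t)$ be the derivative of $f+gu$ in the state at $(\gamma(t),\bar u(t))$, and let $\dot\Phi=A_0\Phi$, $\Phi(0)=I$. Then $R(t)=\Phi^{-1}(t)g(\gamma(t))$ is also bounded in $C^r$. Fix a polynomial $\phi$ such that
$$
\int_0^1\phi(s)\,ds=1,\qquad\int_0^1s^j\phi(s)\,ds=0\quad(1\le j<r).
$$
Taylor's formula gives
\begin{equation}\label{moments}
R(0)-\int_0^1R(\pm\tau s)\phi(s)\,ds=O(\tau^r).
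\end{equation}

Take a small $\tau>0$ and $v\in\R^m$ with $\|v\|=\tau^{r+1}$. On $[-\tau,\tau]$ let $z$ be the trajectory with $z(0)=x+g(x)v$ and control $\bar u+w$, where
$$
w(t)=-\frac{{\rm sign}\,t}{\tau}\,\phi\Big(\frac{|t|}\tau\Big)v .
$$
Then $w=O(\tau^r)$, and $d=z-\gamma=O(\tau^{r+1})$ by Gronwall's inequality. In particular $z$ stays in $\Omega$. Moreover,
$$
\dot d=A_0d+g(\gamma)w+O(\|d\|^2+\|d\|\|w\|)=A_0d+g(\gamma)w+O(\tau^{2r+1}).
$$
Variation of constants and (\ref{moments}) yield
\begin{equation}\label{ends}
d(\pm\tau)=\Phi(\pm\tau)\Big(R(0)-\int_0^1R(\pm\tau s)\phi(s)\,ds\Big)v+O(\tau^{2r+2})=O(\tau^{2r+1}).
\end{equation}

Put $\rho(t)=W(z)-W(\gamma)-\langle p,d\rangle$. Inequality (\ref{verify}) holds along $z$ and is an equality along $\gamma$. Since $\dot p=-{\cal H}_x(\gamma,p,\bar u)$, we obtain
$$
-\dot\rho\le{\cal H}(z,p,\bar u+w)-{\cal H}(\gamma,p,\bar u)-\langle{\cal H}_x(\gamma,p,\bar u),d\rangle .
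$$
Because ${\cal H}_u(\gamma,p,\bar u)=0$, the right side is $O(\|d\|^2+\|w\|^2)=O(\tau^{2r})$. Thus
$$
\rho(-\tau)-C\tau^{2r+1}\le\rho(0)\le\rho(\tau)+C\tau^{2r+1}.
$$
The function $W$ is locally Lipschitz, so $\rho(\pm\tau)=O(\tau^{2r+1})$ by (\ref{ends}). Writing $\eta=g^\top\nabla W$, we conclude that
\begin{equation}\label{expansion}
|W(x+g(x)v)-W(x)-\langle\eta(x),v\rangle|\le C\tau^{2r+1}.
\end{equation}

The gradient of the function $x\mapsto W(x+g(x)v)-W(x)$ equals
$$
\nabla W(x+g(x)v)-\nabla W(x)+O(\|v\|).
$$
On $K$ it is bounded by a number $\mu(\tau)$ that tends to zero with $\tau$. Subtract (\ref{expansion}) at two points $x,y\in K$ at distance $h$, and maximize over the direction of $v$. This gives
$$
\|\eta(x)-\eta(y)\|\le C\tau^r+\mu(\tau)\,h\,\tau^{-r-1}.
$$
For fixed $\lambda>0$ take $\tau=\lambda h^{1/(2r+1)}$. The right side becomes $(C\lambda^r+o(1))h^{\alpha_r}$ as $h\to0$. Since $\lambda$ is arbitrary and $u_W=-\frac12Q^{-1}\eta$, the assertion follows. {\bf Q.E.D.}

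\section{Integrability of feedback gain}

The gain $Du_B$ exists outside the caustic. There the Hessian of $B$ obeys a Riccati equation, whose blow-up marks the conjugate points \cite{CF}, \cite{CFS}. We use the quadratic term of this equation to estimate the gain.

\begin{theorem}\label{sobolev}
Assume (A1), (A2) and Bellman-regularity. Then $u_B\in{\rm W}^{1,q}_{loc}(\R^n)$ for $1\le q<2$. If $2\le q<\infty$ and $K$ is compact, then
\begin{equation}\label{fractional}
\|u_B(\cdot+h)-u_B\|_{L^q(K)}=O(\|h\|^\theta)\quad\mbox{as }h\to0
\end{equation}
for every $\theta<\theta_{r,q}:=\alpha_r+2(1-\alpha_r)/q$.
\end{theorem}
{\bf Proof.} Let $1\le q<2$, let $\varphi_t$ be the flow on $\Lambda$, and let $\Gamma\subset\Lambda$ be compact. The part $\Lambda_c$ of $\Lambda$ over $\{B\le c\}$ is compact and forward invariant. Choose $T>0$ and $c$ so that $\varphi_{-t}(\Gamma)$ is defined and contained in $\Lambda_c$ for $0\le t\le T$.

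On $\Lambda_c\setminus Cr$ the eigenvalues of $M=D^2B$ are bounded above, by (\ref{cone}). For a large constant $c_0$, the function $N=c_0-{\rm tr}\,M$ therefore satisfies
$$
1+\|M\|\le N\le C(1+\|M\|).
$$
Substituting $\pi=M\xi$ in (\ref{Jacobi}) gives
$$
\dot M=\tfrac12MGM-MA-A^\top M-H_{xx}.
$$
Taking the trace, we find positive constants with $\|g^\top M\|^2\le C_1N-C_2\dot N$.

Put $\Psi=\|g^\top M\|^q/N$ outside $Cr$, and $\Psi=0$ on $Cr$. Outside $Cr$,
$$
\Psi=\big(\|g^\top M\|^2N^{-2/q}\big)^{q/2}\le1+\|g^\top M\|^2N^{-2/q}
\le1+C_1+\frac{C_2\,q}{2-q}\,\frac d{dt}N^{1-2/q}.
$$
We have $0<N^{1-2/q}\le1$, and the noncritical times form a single interval by Theorem \ref{vertical}. Hence $\int_0^T\Psi\circ\varphi_t\,dt$ is bounded uniformly on $\Lambda_c$.

Let $\nu$ be the $n$-dimensional area on $\Lambda$. The Jacobians of $\varphi_t$, $0\le t\le T$, are bounded on $\Lambda_c$. Changing variables and averaging in $t$, we get
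$$
\int_\Gamma\Psi\,d\nu\le\frac CT\int_{\Lambda_c}\int_0^T\Psi\circ\varphi_t\,dt\,d\nu<\infty .
$$
On $\Gamma\setminus Cr$ we have $d\nu=\det(I+M^2)^{1/2}dx\ge C^{-1}N\,dx$ and $\|Du_B\|\le C(1+\|g^\top M\|)$. So the classical derivative of $u_B$, defined outside $\partial C$, belongs to $L^q_{loc}$.

We check that it is the weak derivative. Orient $\Lambda$ by the homeomorphism $P$. Let $\zeta(x)$ be a test function and $U_l$ a component of $U$. By Stokes' theorem, the $n$-form
$$
d(\zeta U_l)\wedge\bigwedge_{k\ne i}dx_k
$$
has zero integral over $\Lambda$. At a point of $Cr$ this form vanishes, since by Theorem \ref{vertical} a nonzero vertical tangent vector is annihilated by each of its factors. Thus $\int_{\R^n\setminus\partial C}\partial_i(\zeta u_B)\,dx=0$, as required.

Finally, let $q\ge2$, $1\le q_0<2$ and $0<\alpha<\alpha_r$. By Theorem \ref{holder} and what was just proved, $\Delta=u_B(\cdot+h)-u_B$ satisfies
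$$
\int_K\|\Delta\|^q\,dx\le\max_K\|\Delta\|^{q-q_0}\int_K\|\Delta\|^{q_0}dx\le C\|h\|^{\alpha(q-q_0)+q_0}.
$$
Taking $q_0$ close to $2$ and $\alpha$ close to $\alpha_r$ gives (\ref{fractional}). {\bf Q.E.D.}

\section{Double integrator with a dead zone}

An example with a caustic cannot be analytic. For analytic data the vector in Theorem \ref{vertical} would stay vertical for positive times as well, which is impossible over $D$. We use
\begin{equation}\label{example}
\dot x_1=u,\qquad\dot x_2=a(x_1),\qquad\int_0^\infty\varepsilon(x)+u^2\,dt\;\to\;\inf,
\end{equation}
where $a(x_1)=x_1$ near the origin and $a(x_1)=0$ for $x_1\ge5$. In reverse time the optimal trajectories come to a focus exactly on entering this dead zone, and so they never cross. Following the inverse optimality method \cite{FK}, we first construct a function $W$ and then define
\begin{equation}\label{inverse}
\varepsilon=\tfrac14(\partial_1W)^2-a\,\partial_2W,
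\end{equation}
which is equation (\ref{HJ}) for (\ref{example}). The task is to make $\varepsilon$ smooth although $W$ is only $C^1$.

Fix $r\in\{2,3,\dots,\infty\}$, an arbitrary modulus $\omega_1$, and a modulus $\omega$ such that
\begin{equation}\label{modulus}
\omega(h)=o(h^{\alpha_k})\quad\mbox{as }h\to0,\quad\mbox{for every integer $k$ with }2\le k\le r .
\end{equation}
For finite $r$ this just means $\omega(h)=o(h^{\alpha_r})$. For $r=\infty$ one may take $\omega(h)=\sqrt h$.

\vspace{0.1cm}

{\it The dynamics.} For $j\ge1$ put $r_j=\min\{r,j+1\}$ and
$$
c_j=t_j^{r_j}/j,\qquad d_j=t_jc_j^2,\qquad h_j=2d_j/j .
$$
By (\ref{modulus}) the numbers $t_j>0$ can be chosen successively so small that
\begin{equation}\label{choice}
t_1\le1/8,\qquad t_{j+1}\le t_j/8,\qquad\omega(h_j)\le c_j/j^2 .
\end{equation}
Let $\beta$ be smooth and supported in $(\frac14,2)$, with $0\le\beta\le1$ and $\beta=1$ on $[\frac12,1]$. Set $a(x_1)=x_1$ for $x_1\le2$. Continue it smoothly to $[2,3]$ so that $0\le a\le x_1$ and $a=0$ near $3$. For $x_1\ge3$ set
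$$
a(x_1)=\sum_jc_j\,\beta\Big(\frac{5-x_1}{t_j}\Big).
$$
The terms have disjoint supports. For each finite $k\le r$, their $k$-th derivatives are $O(t_j^{r_j-k}/j)$ and tend to zero. So $a\in C^r$, and $a$ is smooth for $x_1\ne5$. Also $a=0$ on $[3,4]\cup[5,\infty)$, and $0\le a\le1/64$ on $[3,\infty)$. For $t\le2$ write
$$
\sigma(t)=\int_{5-t}^5a^2(y)\,dy .
$$
Then $0<\sigma(t)<1$ for $t>0$, and $\sigma(t)=0$ for $t\le0$.

\vspace{0.1cm}

{\it The profile on the line $x_1=5$.} Choose a smooth odd bijection $F$ of $\R$ with $F'(s)>0$ for $s\ne0$ and
\begin{equation}\label{flat}
F'(s)\le e^{-1/s}\;\;(0<s\le1),\qquad F(1/j)\le d_j/j,\qquad\omega_1(F(1/j))\le j^{-2}.
\end{equation}
To do so, take for $F'$ on $(0,1]$ a sum of nonnegative bumps supported on overlapping intervals that accumulate at zero, with coefficients decreasing fast enough.

Next choose $b\in C^1(\R)$, smooth away from zero, such that $b'(F(s))=-s$ for $|s|\le1$. We also require that $|b'|\le8$, that $b''\le1$ away from zero, and that $b'(y)=8\,{\rm sign}\,y$ for large $|y|$. The function $p(s)=b'(F(s))$ is smooth, $p'\le F'$, and $p(s)=-s$ for $|s|\le1$.

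\vspace{0.1cm}

{\it The solution near the caustic.} For $x_1\ge3$ and $s\in\R$ define
\begin{align*}
Y(x_1,s)&=F(s)+\int_{x_1}^5\frac{a(y)\,dy}{\sqrt{1+a(y)p(s)}},\\
Z(x_1,s)&=b(F(s))-\int_{x_1}^5\frac{2+a(y)p(s)}{\sqrt{1+a(y)p(s)}}\,dy .
\end{align*}
Here $|ap|\le1/8$. With $t=5-x_1$, differentiation gives
\begin{equation}\label{Ys}
Y_s=F'-p'\,\Sigma,\qquad
\Sigma=\frac12\int_{x_1}^5\frac{a^2\,dy}{(1+ap)^{3/2}},\qquad
\frac{\sigma(t)}4\le\Sigma\le\sigma(t),
\end{equation}
and
\begin{equation}\label{dZ}
dZ=2\sqrt{1+a(x_1)p(s)}\;dx_1+p(s)\,dY .
\end{equation}
For $s\ne0$ we have $Y_s\ge F'(1-\Sigma)>0$, and for $s=0$ we have $Y_s=\Sigma$. Also $Y-F(s)$ is bounded. So $(x_1,s)\mapsto(x_1,Y)$ is a homeomorphism of the half-plane $x_1\ge3$. Its critical values form the ray
$$
{\cal R}=\{x_1\ge5,\;x_2=0\}.
$$
Define $W_1(x_1,Y)=Z$. By (\ref{dZ}), outside ${\cal R}$ we have
\begin{equation}\label{gradient}
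\nabla W_1=\big(2\sqrt{1+a(x_1)p(s)},\;p(s)\big).
\end{equation}
Both $W_1$ and the right side are continuous across ${\cal R}$. Hence $W_1\in C^1$, and (\ref{gradient}) holds on ${\cal R}$ too. Moreover, $W_1$ is $C^2$ outside ${\cal R}$ and smooth for $x_1<5$.

\vspace{0.1cm}

{\it Gluing.} Let $\psi(x_2)=\sqrt{1+x_2^2}-1$, so that $|\psi'|<1$ and $0<\psi''\le1$. Put
$$
z=x_1+\psi'(x_2),\qquad W_0=8(\psi+z^2).
$$
On the strip $3\le x_1\le4$, both $W_0$ and $W_1$ differ from $8|x_2|$ by bounded functions. Add a constant to $b$ so that $W_1\ge W_0$ on this strip. Let $\chi(x_1)$ be smooth and nondecreasing, equal to $0$ on a neighborhood of $(-\infty,3]$ and to $1$ on $[4,\infty)$. Set
$$
W=(1-\chi)W_0+\chi W_1,
$$
and define $\varepsilon$ by (\ref{inverse}). The next theorem collects the properties of this construction.

\begin{theorem}\label{sharp}
Let $r\in\{2,3,\dots,\infty\}$, let $\omega_1$ be any modulus, and let the modulus $\omega$ satisfy (\ref{modulus}). The problem (\ref{example}) constructed above has $a\in C^r$ and $\varepsilon\in C^\infty$. It is controllable on $\R^2$, satisfies (A1), (A2), and is Bellman-regular with caustic ${\cal R}$. On every disc $K$ centered at $(5,0)$ the following hold.
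\begin{itemize}
\item[i.] The ratio $\|\nabla B(x)-\nabla B(y)\|/\omega_1(\|x-y\|)$ is unbounded.
\item[ii.] The ratio $|u_B(x)-u_B(y)|/\omega(\|x-y\|)$ is unbounded.
\item[iii.] The estimate (\ref{fractional}) fails whenever $2\le q<\infty$ and $\theta>\theta_{r,q}$.
\item[iv.] $u_B\notin{\rm W}^{1,2}(K)$.
\end{itemize}
\end{theorem}
{\bf Proof.} The function $\varepsilon$ is smooth for $x_1<5$, and it equals $1$ for $x_1\ge4$ by (\ref{gradient}). So $\varepsilon\in C^\infty$. For $x_1\le3$,
$$
\varepsilon=64z^2-8a(\psi'+2z\psi'').
$$
If $x_1\le2$, then $a=z-\psi'$ and
$$
\varepsilon=8\big((8-2\psi'')z^2+(2\psi''-1)z\psi'+(\psi')^2\big)\ge4\big(z^2+(\psi')^2\big).
$$
If $2\le x_1\le3$, then $z\ge1$ and $0\le a\le2z$, so $\varepsilon\ge16z^2$. For $x_1\ge3$,
$$
\partial_1W=(1-\chi)\partial_1W_0+\chi\,\partial_1W_1+\chi'(W_1-W_0)\ge1 .
$$
Hence $\varepsilon\ge\frac14$ on the strip $3\le x_1\le4$, where $a=0$. Near the origin the system is the double integrator, and $(z,\psi')$ are local coordinates. This proves (A1).

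The system is controllable because the path $x_1(t)$ can be prescribed. Join its required end values by a path through $1$ and $-1$, and pause at one of these two points to adjust $x_2$.

The function $W_0$ is positive definite and proper. Since $\partial_1W\ge1$ for $x_1\ge3$, so is $W$. By (\ref{verify}), $B\ge W$. Along any solution of the closed loop system with feedback $u_W$ we have $\dot W=-\varepsilon-u_W^2$. Such a solution exists for all $t\ge0$, tends to the origin, and costs $W(x(0))$. Thus $B=W\in C^1$. This gives (A2), and Theorem \ref{regular} gives Bellman-regularity.

For $x_1\ge5$ and $|s|\le1$ we have
\begin{equation}\label{profile}
\partial_2B(x_1,F(s))=-s .
\end{equation}
Since $F'(0)=0$, the function $B$ fails to be $C^2$ exactly on ${\cal R}$, which is therefore the caustic. At the points $(5,0)$ and $(5,F(1/j))$ the ratio in (i) is at least $j$, by (\ref{flat}). This proves (i).

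For $x_1=5-t$, $0<t<1$ and $0\le s\le1$, the feedback at $(x_1,Y(x_1,s))$ is $u=-\sqrt{1-a(x_1)s}$. Together with (\ref{Ys}) this gives
\begin{equation}\label{bounds}
u_s\ge\frac{a(x_1)}2,\qquad\frac{\sigma(t)}4\le Y_s\le F'(s)+\sigma(t).
\end{equation}
Let $j\ge64$ and $\frac34t_j\le t\le t_j$. Then $a(x_1)=c_j$ and $d_j/4\le\sigma(t)\le d_j$. By (\ref{flat}) and (\ref{bounds}),
$$
Y(x_1,1/j)-Y(x_1,0)\le h_j,\qquad Y(x_1,1)-Y(x_1,0)\ge d_j/16\ge2h_j .
$$
So for $0\le s\le1/(2j)$ we have $Y(x_1,s)+h_j=Y(x_1,s')$ with $1/j\le s'\le1$. Let $E_j$ be the set of points $(5-t,Y(5-t,s))$ with $t$ and $s$ in the stated ranges. By (\ref{bounds}),
\begin{equation}\label{jump}
|u_B(x_1,x_2+h_j)-u_B(x_1,x_2)|\ge\frac{c_j}{4j}\;\mbox{ on }E_j,\qquad
{\rm area}(E_j)\ge\frac{t_jd_j}{128j}.
\end{equation}
The sets $E_j$ shrink to $(5,0)$. By (\ref{choice}) and (\ref{jump}), the ratio in (ii) takes values at least $j/4$. This proves (ii).

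Since $t_j\le8^{-j}$, fixed powers of $j$ are of the form $t_j^{o(1)}$. Thus $h_j=t_j^{2r_j+1+o(1)}$, while the $L^q(K)$ norm of the difference in (\ref{jump}) is at least $t_j^{r_j+(2r_j+2)/q+o(1)}$. The second exponent divided by the first tends to $\theta_{r,q}$. This proves (iii).

Finally, $\sigma'(t)=a^2(5-t)$. For small $\rho>0$, (\ref{bounds}) and (\ref{flat}) give
\begin{align*}
\int_{K\setminus{\cal R}}(\partial_2u_B)^2dx
&\ge\int_0^\rho\!\int_0^\rho\frac{u_s^2}{Y_s}\,dt\,ds
\ge\frac14\int_0^\rho\!\int_0^\rho\frac{\sigma'(t)\,dt\,ds}{F'(s)+\sigma(t)}\\
&\ge\frac14\int_0^\rho\ln\big(1+\sigma(\rho)e^{1/s}\big)\,ds=\infty .
\end{align*}
This proves (iv). {\bf Q.E.D.}

\vspace{0.1cm}

Adding decoupled states $\dot x_i=u_i$ with costs $x_i^2+u_i^2$ gives such examples in every dimension $n\ge2$. The planar example also limits the accuracy with which $B$ can be regularized.

\begin{theorem}\label{smoothing}
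In any problem from Theorem \ref{sharp}, let $K$ be the closed unit disc centered at $(5,0)$. If the gradient of a function $\tilde B$ is Lipschitz on $K$ with constant $\ell\ge9$, then
$$
\max_K\|\nabla\tilde B-\nabla B\|\ge\frac1{8\ln\ell}.
$$
\end{theorem}
{\bf Proof.} Take $s=1/(2\ln\ell)$. Then $F(s)\le e^{-1/s}=\ell^{-2}$. Compare the two gradients at $(5,0)$ and $(5,F(s))$, using (\ref{profile}). Twice the maximum is at least $s-\ell F(s)\ge s-1/\ell\ge s/2$. {\bf Q.E.D.}

\vspace{0.1cm}

In these problems, a regularization $B(x,k)$ whose second derivatives grow at most polynomially in $k$ cannot converge in $C^1(K)$ faster than $1/\ln k$. In particular it cannot have a differentiable remainder $O(1/k)$, as in the semi-classical asymptotics of \cite{Nikitin}. The feedback itself can be approximated much faster. By Theorem \ref{holder}, mollifying $u_B$ at scale $h$ gives, on compact sets, error $O(h^\alpha)$ and Lipschitz constant $O(h^{\alpha-1})$ for any $0<\alpha<\alpha_r$. So in every Bellman-regular problem with $C^\infty$ data satisfying (A1), (A2), smooth feedbacks with Lipschitz constant $\ell$ approximate $u_B$ on a compact set to within $O(\ell^{-\kappa})$ for each $\kappa<1$.

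\end{document}
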